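\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{{\rm d}}
\newcommand{\ii}{{\rm i}}
\newcommand{\td}{\theta^\dagger}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Minimax robust parameter estimation using the ensemble Kalman filter with filtered data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data filtering is known to remove the bias that certain two-scale perturbations cause in ensemble Kalman--Bucy estimators of a drift parameter. We prove that it is minimax optimal against arbitrary perturbations. A path of a nonlinear ergodic diffusion is observed on $[0,T]$ up to an error of size $r/\sqrt T$, in the uniform or the mean-square norm. For every $r$ we identify the asymptotically shortest equal-tailed confidence interval over all estimators, and show that ensemble Kalman--Bucy filters driven by linearly filtered data come arbitrarily close to it. For mean-square errors we also give explicit filters. One is exactly optimal for linear equations with a normal drift matrix. Another attains the sharp leading term of the loss for nonlinear equations as $r\to0$.

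\medskip\noindent
\textbf{Keywords:} parameter estimation, stochastic differential equations, ensemble Kalman filter, data filtering, minimax confidence intervals
\end{abstract}

\section{Introduction}

This paper concerns the estimation of a drift parameter in a stochastic differential equation (SDE) from a path that is only close to a solution. Likelihood-based estimators contain stochastic integrals and are in general discontinuous in the uniform norm. Continuity is restored in a rough path topology, both for the maximum likelihood estimator \cite{DFM} and for the ensemble Kalman--Bucy filter (EnKBF) \cite{CNNR}, but one then has to know the correct L\'evy area. Alternatives are to subsample \cite{PPS} or to filter \cite{AGPSZ} the data.

Reich \cite{Reich} compared these three remedies for the EnKBF, using a linear SDE and one two-scale perturbation with scale parameter $\epsilon$. He showed that the subsampled and the corrected schemes converge to their unperturbed versions as $\epsilon\to0$ at fixed step-size \cite[Proposition 3]{Reich}. Using a large-dimension approximation, he also found that the filtered scheme recovers the parameter if first $\epsilon\to0$ and then $T\to\infty$. Asymptotic unbiasedness of filtered estimators for nonlinear drifts is proved in \cite{AGPSZ} for multiscale Langevin data and in \cite{PRZ} for coloured noise. These results rely on a model for the perturbation, and they leave open how much accuracy robustness must cost.

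We answer this question for nonlinear drifts in any dimension, assuming nothing about the perturbation except its size. First, convergence is strengthened to a pathwise Lipschitz estimate whose constant does not grow with $T$ (Proposition~\ref{prop:upper}). Our main result, Theorem~\ref{thm:main}, then shows that filtered EnKBFs reach the exact local asymptotic minimax bound over \emph{all} estimators, at every perturbation level $r/\sqrt T$. For mean-square perturbations, Theorem~\ref{thm:linear} gives the bound and an optimal filter in closed form for the model of \cite{Reich}, and Theorem~\ref{thm:small} gives its sharp expansion at small $r$ for nonlinear models.

The optimality criterion is Huber's \cite{Huber}. Balancing variance against sensitivity on shrinking neighbourhoods is classical in robust statistics \cite{Rieder}; see \cite{Kunsch,LT} for gross errors in time series and diffusions. The duality between linear estimators and hardest pairs of hypotheses is familiar from \cite{Donoho}. Small displacements of independent observations are studied in \cite{CD,GJS}. We know of no earlier exact minimax result for perturbed diffusion paths, where the score itself generally has infinite sensitivity.

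Section~\ref{sec:EnKF} introduces the filters and Section~\ref{sec:freq} their frequentist analysis. The minimax theorem is proved in Section~\ref{sec:pert}. Explicit filters follow in Section~\ref{sec:explicit}, an example in Section~\ref{sec:example}, and conclusions in Section~\ref{sec:concl}.

\section{Ensemble Kalman parameter estimation}\label{sec:EnKF}

Consider the SDE in $\R^d$
\begin{equation}\label{eq:sde}
\dd X_t=f(X_t,\theta)\,\dd t+\gamma^{1/2}\dd W_t,\qquad f(x,\theta)=f_0(x)+\theta g(x),
\end{equation}
with scalar $\theta$ and known $\gamma>0$. We assume throughout that $f_0$ and $g\not\equiv0$ are smooth, that each of their derivatives grows at most polynomially, and that
\[
x\cdot f(x,\theta)\le C-c|x|^2
\]
for all $\theta$ near a reference value $\td$. Here and below $c,C$ denote positive constants.

It is standard that \eqref{eq:sde} then has an invariant law $\pi_\theta$ with a smooth positive density and all moments, and that the transition kernel satisfies
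\begin{equation}\label{eq:mix}
\|\mathcal P^\theta_t(x,\cdot)-\pi_\theta\|_{\rm TV}\le C(1+|x|^2)e^{-ct},
\end{equation}
uniformly for $\theta$ near $\td$; see \cite{MSH}. Let $\PP_\theta$ be the law of the stationary solution $(X_t)_{t\in\R}$ and $\mathcal F_t=\sigma(X_s:s\le t)$. We omit the subscript at $\theta=\td$, write $\|\cdot\|$ for the $L^2(\PP)$ norm, and put
\[
G=\E|g(X_0)|^2,\qquad S_{s,t}=\gamma^{-1/2}\int_s^tg(X_u)\cdot\dd W_u .
\]
Girsanov's theorem, Pinsker's inequality and \eqref{eq:mix} give $\|\pi_\theta-\pi_{\td}\|_{\rm TV}\le C|\theta-\td|\sqrt t+Ce^{-ct}$ for every $t$. The initial law is therefore asymptotically negligible. For $\theta=\td+a/\sqrt T$ with $a$ bounded, the laws on $[0,T]$ satisfy
\begin{equation}\label{eq:lan}
\log\frac{\dd\PP_\theta}{\dd\PP}=\frac a{\sqrt T}S_{0,T}-\frac{a^2G}{2\gamma}+o_\PP(1).
\end{equation}

The observed path is denoted by $Y$. It enters our estimators only through a linear filter
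\[
U_t=\int_{[0,t]}\nu(\dd s)\,Y_{t-s},
\]
where $\nu$ is a matrix of finite signed measures on $[0,\infty)$ with exponentially decaying tails. Thus $U_t$ may contain $Y_t$, delayed values, moving averages and exponential filters. Let $j$ and $n$ be real $C^2$ functions with bounded second derivatives. The associated \emph{filtered EnKBF} with $M\ge2$ members is
\begin{equation}\label{eq:enkbf}
\frac{\dd}{\dd t}\Theta^{(i)}_t=\frac{\sigma_t}\gamma\Big(j(U_t)-\tfrac12\big(\Theta_t^{(i)}+\mu_t\big)\,n(U_t)\Big),\qquad i=1,\dots,M.
\end{equation}
Here $\mu_t$ and $\sigma_t$ are the ensemble mean and variance, and the initial ensemble is fixed with $\sigma_0>0$. Since $(1/\sigma_t)'=n(U_t)/\gamma$ and $(\mu_t/\sigma_t)'=j(U_t)/\gamma$, we have
\begin{equation}\label{eq:mu}
\mu_T(Y)=\frac{\gamma\mu_0/\sigma_0+\int_0^Tj(U_t)\,\dd t}{\gamma/\sigma_0+\int_0^Tn(U_t)\,\dd t}.
\end{equation}
We take \eqref{eq:mu} as the definition of the estimator, because it continues \eqref{eq:enkbf} past possible zeros of the denominator. At such zeros we set $\mu_T=\mu_0$.

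An important subclass has $U=(Y,Z)$ with $\dot Z=\Gamma_0Y-\Gamma Z$, $Z_0=0$ and $\Gamma+\Gamma^{\rm T}>0$. Given a smooth \emph{potential} $\Phi(y,z)$, put
\begin{equation}\label{eq:pot}
h=\nabla_y\Phi,\qquad n=h\cdot g(y),\qquad
j=-\nabla_z\Phi\cdot(\Gamma_0y-\Gamma z)-\tfrac\gamma2\Delta_y\Phi-h\cdot f_0(y).
\end{equation}
If $Y$ solves \eqref{eq:sde} with any parameter $\theta$, It\^o's formula gives
\begin{equation}\label{eq:ito}
(j-\theta n)\,\dd t=\gamma^{1/2}h\cdot\dd W_t-\dd\Phi .
\end{equation}
These are the generator moment conditions of Hansen and Scheinkman \cite{HS}, applied to $(Y,Z)$. The choice $\Gamma_0=\Gamma=\delta^{-1}I$, $\Phi=g(z)\cdot(y-z)$ is the filtered scheme of \cite{Reich} without added noise, with the total differential $\dd\Phi$ removed.

\section{Frequentist analysis}\label{sec:freq}

Fix $p\in[2,\infty]$, with conjugate exponent $p'$. Perturbations are measured by
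\[
\|e\|_{p,T}=\Big(\frac1T\int_0^T|e_t|^p\,\dd t\Big)^{1/p},
\]
which is read as the uniform norm for $p=\infty$.

Let $q=j-\td n$ and let $\bar U_t=\int_{[0,\infty)}\nu(\dd s)X_{t-s}$ be the stationary filter output. We call \eqref{eq:enkbf} \emph{regular} if $\E q(\bar U_0)=0$, $N:=\E n(\bar U_0)>0$, and
\begin{equation}\label{eq:reg}
\int_0^Tq(\bar U_t)\,\dd t=\gamma^{1/2}\int_0^Th_t\cdot\dd W_t+o_\PP(\sqrt T),\qquad \E[h_0\cdot g(X_0)]=N,
\end{equation}
where the $h_t$ are the time shifts of a square-integrable $\mathcal F_0$-measurable $h_0$. Its \emph{variance} and \emph{sensitivity} are
\begin{equation}\label{eq:vb}
v=\frac{\gamma\|h_0\|^2}{N^2},\qquad b_p=\frac{\|D_0\|_{L^{p'}(\PP)}}N,\qquad\text{where}\quad
D_t=\int_{[0,\infty)}\nu(\dd s)^{\rm T}\nabla q(\bar U_{t+s}).
\end{equation}

By \eqref{eq:ito}, a compactly supported potential with $N>0$ gives a regular filter. So does a quadratic potential with $N>0$ when the drift is linear. A potential with polynomially bounded derivatives can be multiplied by a smooth cut-off at a large radius. By dominated convergence, $v$ and $b_p$ then tend to the values \eqref{eq:vb} of the original potential as the radius grows. We use such potentials in this sense.

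\begin{proposition}\label{prop:upper}
Every regular filtered EnKBF has the following properties.
\begin{enumerate}
\item[(i)] There are constants $C,\eta_0>0$ and random variables $\varepsilon_T\in[0,\infty]$, depending only on $X_{[0,T]}$ and tending to $0$ $\PP$-almost surely, such that
\begin{equation}\label{eq:lip}
|\mu_T(Y)-\mu_T(X)|\le(b_p+C\eta+\varepsilon_T)\,\eta
\end{equation}
for all paths $Y$ with $\eta=\|Y-X\|_{p,T}\le\eta_0$. Moreover $\mu_T(X)\to\td$ almost surely.
\item[(ii)] If $\theta_T=\td+O(T^{-1/2})$, then $\sqrt T(\mu_T(X)-\theta_T)\Rightarrow{\rm N}(0,v)$ under $\PP_{\theta_T}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $\mu_T-\td=Q_T/N_T$, where $Q_T$ and $N_T$ are the time averages of $q(U_t)$ and $n(U_t)$ plus constants of order $1/T$. For $Y=X$, the norm $\|U_t-\bar U_t\|$ decays exponentially. The ergodic theorem therefore gives $Q_T(X)\to0$ and $N_T(X)\to N$ almost surely.

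Let $e=Y-X$. By Young's inequality, the filter output changes by at most $C\|e\|_{2,T}\le C\eta$ in the norm $\|\cdot\|_{2,T}$. Taylor's formula and Fubini's theorem give
\[
\Big|Q_T(Y)-Q_T(X)-\frac1T\int_0^TD^{(T)}_t\cdot e_t\,\dd t\Big|\le C\eta^2,\qquad
D_t^{(T)}=\int_{[0,T-t]}\nu(\dd s)^{\rm T}\nabla q(U_{t+s}),
\]
with $U$ computed from $X$. The decay of $\nu$ and the ergodic theorem imply $\|D^{(T)}-D\|_{2,T}\to0$ and $\|D\|_{p',T}\to Nb_p$ almost surely. By H\"older's inequality,
\[
|Q_T(Y)-Q_T(X)|\le(Nb_p+o(1)+C\eta)\,\eta .
\]
In the same way $|N_T(Y)-N_T(X)|\le C\eta$ for large $T$. This proves (i).

By \eqref{eq:reg} and the martingale central limit theorem, $\sqrt T(\mu_T(X)-\td)$ and $S_{0,T}/\sqrt T$ are jointly asymptotically normal. The first has limiting variance $v$, and their limiting covariance is $1$. Now (ii) follows from \eqref{eq:lan} and Le Cam's third lemma.
\end{proof}

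\begin{remark}
For the two-scale data $X^{(\epsilon)}$ of \cite{Reich}, the error $e=X^{(\epsilon)}-X$ solves $\dd e=Ae\,\dd t-\gamma^{1/2}\dd P^{(\epsilon)}$. Here $A$ is stable and $P^{(\epsilon)}$ is an Ornstein--Uhlenbeck process with stationary covariance $\epsilon I/2$. Variation of constants for $e+\gamma^{1/2}P^{(\epsilon)}$ gives $\limsup_T\|e\|_{2,T}\le C\sqrt\epsilon$. Hence, for small $\epsilon$,
\[
\limsup_{T\to\infty}|\mu_T(X^{(\epsilon)})-\td|\le C\sqrt\epsilon\qquad\text{almost surely}.
\]
This needs no large-dimension approximation and holds for every ensemble size.
\end{remark}

\section{Perturbed data}\label{sec:pert}

Fix $r>0$ and $\alpha\in(0,1/2)$, and let $z_\alpha$ be the upper $\alpha$-quantile of ${\rm N}(0,1)$. A random continuous path $Y$ is \emph{admissible for $\theta$} if it is defined jointly with some $X\sim\PP_\theta$ such that
\[
\|Y-X\|_{p,T}\le r/\sqrt T\qquad\text{almost surely}.
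\]
The perturbation may depend on the whole of $X$. By Proposition~\ref{prop:upper}, this is the scale at which bias and sampling error compete.

Let $\ell_{p,T}(r,K)$ be the infimum of all $a>0$ for which some measurable estimator $\hat\theta$ satisfies
\[
\Pr\big(\hat\theta(Y)>\theta+a/\sqrt T\big)\le\alpha,\qquad
\Pr\big(\hat\theta(Y)<\theta-a/\sqrt T\big)\le\alpha
\]
whenever $|\theta-\td|\le K/\sqrt T$ and $Y$ is admissible for $\theta$. It is the rescaled half-width of the shortest equal-tailed confidence interval of deterministic length. Define also
\begin{equation}\label{eq:ell}
\ell_p(r)=\inf\big\{z_\alpha\sqrt v+r\,b_p:\ \text{regular filtered EnKBFs}\big\}.
\end{equation}
This is finite, since the potential $g(z)\cdot(y-z)$ has $N\to G$ as $\delta\to0$.

\begin{theorem}\label{thm:main}
For every $p\in[2,\infty]$, $r>0$ and $K\ge\ell_p(r)$,
\[
\lim_{T\to\infty}\ell_{p,T}(r,K)=\ell_p(r).
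\]
\end{theorem}

The upper bound comes from Proposition~\ref{prop:upper}. The lower bound rests on an inequality on a time window $[0,L]$. If it holds, we construct a perturbation that defeats every estimator. If it fails for long windows, we construct a good filter.

Let $\varphi_k(t)=\sqrt{2/L}\sin(\pi kt/L)$ and $x_k=\int_0^L\varphi_kX\,\dd t\in\R^d$. Let $\mathcal C_L$ consist of the functionals
\begin{equation}\label{eq:cyl}
\psi=F(X_0,X_L,x_1,\dots,x_m),\qquad m\ge1,\quad F\in C_b^\infty,
\end{equation}
and put $\nabla\psi(t)=\sum_k\varphi_k(t)\nabla_{x_k}F$. The end points are not differentiated. For a random function $V$ on $[0,L]$, let $\tn V_p$ be its norm in $L^p(\PP\otimes\dd t/L)$. With $S=S_{0,L}$, the inequality is
\begin{equation}\label{eq:key}
a\,\E[S\psi]\le z_\alpha\sqrt L\,\|\psi\|+rL\,\tn{\nabla\psi}_{p'}\qquad\text{for all }\psi\in\mathcal C_L.
\end{equation}

\subsection{Least favourable perturbations}

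We use the two-point method in the following form, where $\mathcal N\sim{\rm N}(0,1)$.

\begin{lemma}\label{lem:two}
Let $0<a\le K$ and $\varsigma,\varepsilon\ge0$ with $\Pr(\mathcal N>\varsigma)-\varepsilon>\alpha$. Suppose that for both signs there are pairs $(\tilde X^\pm,Y^\pm)$ such that, as $T\to\infty$:
\begin{enumerate}
\item[(a)] the law of $\tilde X^\pm$ on $[0,T]$ is within $\varepsilon+o(1)$ of $\PP_{\td\pm a/\sqrt T}$ in total variation;
\item[(b)] $\|\tilde X^\pm-Y^\pm\|_{p,T}\le r/\sqrt T$ with probability tending to one;
\item[(c)] the laws of $Y^\pm$ are marginals of laws with log-densities $\pm\varsigma\mathcal N_T-\varsigma^2/2+o_P(1)$ relative to a common probability measure, under which $\mathcal N_T\Rightarrow\mathcal N$.
\end{enumerate}
Then $\liminf_T\ell_{p,T}(r,K)\ge a$.
\end{lemma}

\begin{proof}
Couple $\tilde X^\pm$ maximally with $X^\pm\sim\PP_{\td\pm a/\sqrt T}$. Replace $Y^\pm$ by $X^\pm$ whenever $\tilde X^\pm\ne X^\pm$ or the bound in (b) fails. The resulting data are admissible, and their laws are within $\varepsilon+o(1)$ of those of $Y^\pm$. By (c) and Fatou's lemma, the sum of the two error probabilities of any test between them has lower limit at least
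\[
\E e^{-\varsigma|\mathcal N|-\varsigma^2/2}-2\varepsilon=2\Pr(\mathcal N>\varsigma)-2\varepsilon>2\alpha .
\]
An estimator with half-width below $a$ would give a test $\{\hat\theta\ge\td\}$ with both errors at most $\alpha$.
\end{proof}

\begin{proposition}\label{prop:lower}
If \eqref{eq:key} holds for some $L>0$ and $0<a\le K$, then $\liminf_T\ell_{p,T}(r,K)\ge a$.
\end{proposition}

\begin{proof}
\emph{Step 1: splitting the score.} Put $\kappa=r/a$. Apply the Hahn--Banach theorem to the image of $\psi\mapsto(\psi,\nabla\psi)$ in $L^2\times L^{p'}$. It gives $S=u+w$, with $u,w$ functionals of $X_{[0,L]}$, $\|u\|\le z_\alpha\sqrt L/a$ and
\begin{equation}\label{eq:w}
\E[w\psi]\le\mathcal R(\psi):=\kappa L\tn{\nabla\psi}_{p'}\qquad(\psi\in\mathcal C_L).
\end{equation}
Every solution $w$ of \eqref{eq:w} has $\E[w\mid X_0,X_L]=0$. In particular $\E[u\mid X_0]=0$.

We claim that $w$ is an $L^2$ limit of bounded solutions of \eqref{eq:w}. Let $w_0$ be a truncation of $w$, and minimise $\frac12\|\psi-w_0\|^2+\mathcal R(\psi)$ over $\mathcal C_L$. This expression does not increase when $\psi$ is composed with a bounded smooth $1$-Lipschitz function that is the identity on the range of $w_0$. So there is a uniformly bounded minimising sequence $\psi_k$. By strong convexity it converges in $L^2$ to some bounded $\psi_*$.

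Comparing with $\psi_k+t\psi$, and letting $k\to\infty$ and then $t\downarrow0$, shows that $\tilde w=w_0-\psi_*$ satisfies \eqref{eq:w}. Comparing with $0$ gives
\[
\tfrac12\|\psi_k\|^2\le\E[w_0\psi_k]-\mathcal R(\psi_k)+o(1)\le\|w_0-w\|\,\|\psi_k\|+o(1).
\]
Thus $\|\tilde w-w\|\le3\|w_0-w\|$, which proves the claim.

Fix such a $\tilde w$ close to $w$, and a bounded $\tilde u$ close to $u$ with $\E[\tilde u\mid X_0]=0$. By Hahn--Banach again, there is $V$ with
\begin{equation}\label{eq:V}
\tn V_p\le\kappa,\qquad \E[\tilde w\psi]=\E\int_0^LV\cdot\nabla\psi\,\dd t\qquad(\psi\in\mathcal C_L).
\end{equation}

\emph{Step 2: transport on one window.} We adapt the usual comparison of Wasserstein and negative Sobolev distances; compare \cite{Peyre}. Fix $a'\in(0,a)$ and let $\rho=\pm a'/\sqrt T$. For large $T$,
\[
\PP^s=(1+\rho\tilde u+s\rho\tilde w)\,\PP,\qquad s\in[0,1],
\]
are probability measures on $C([0,L];\R^d)$. We claim that there is a coupling of $Y\sim\PP^0$ and $\tilde X\sim\PP^1$ with equal end points such that
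\begin{equation}\label{eq:cost}
\E\,\Upsilon\big(\|\tilde X-Y\|_{p,L}/|\rho|\big)\le(1+C|\rho|)\,\E\,\Upsilon\big((1+C|\rho|)\|V\|_{p,L}\big)
\end{equation}
for all convex nondecreasing $\Upsilon:[0,\infty)\to[0,\infty)$.

By \eqref{eq:V}, the laws of $(X_0,X_L,x_1,\dots,x_m)$ under $\PP^s$ solve a continuity equation in $s$. The end-point components of the velocity vanish. Its $x_k$-component is the $\PP^s$-conditional expectation, given these coordinates, of
\[
\frac{\rho}{1+\rho\tilde u+s\rho\tilde w}\int_0^L\varphi_kV\,\dd t .
\]
We use the superposition principle \cite[Theorem 8.2.1]{AGS}: a weakly continuous probability solution of a Euclidean continuity equation with square-integrable velocity consists of the time marginals of a random integral curve of that velocity. The two ends of this curve couple the coordinates, and disintegration extends this to a coupling of $\PP^0$ and $\PP^1$ with equal end points.

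Let $|e|_m$ be the least $\|\cdot\|_{p,L}$ norm of a function with the same first $m$ sine coefficients as $e$. Jensen's inequality gives \eqref{eq:cost} for this coupling, with the seminorm $|\cdot|_m$ on the left. By weak-$*$ compactness and completeness of the sine basis, $|e|_m\uparrow\|e\|_{p,L}$. Couplings with fixed marginals are tight. Any limit point as $m\to\infty$ has equal end points and satisfies \eqref{eq:cost}, by lower semicontinuity and monotone convergence.

\emph{Step 3: concatenation.} The common starting point of the coupling has law $\pi_{\td}$. Condition on it, and iterate the resulting kernel over $n_T=\lceil T/L\rceil$ consecutive windows. This gives paths $Y$ and $\tilde X$ whose densities relative to $\PP$ are
\[
\prod_i(1+\rho\tilde u_i)\qquad\text{and}\qquad\prod_i\big(1+\rho(\tilde u_i+\tilde w_i)\big),
\]
where the subscript means evaluation on window $i$. Under $\PP$, the $\tilde u_i$ and $\tilde w_i$ are bounded stationary ergodic martingale differences. Expanding the logarithm and using the martingale central limit theorem gives (c) of Lemma~\ref{lem:two} with $\varsigma=a'\|\tilde u\|/\sqrt L$. In particular, the law of $Y$ is contiguous to $\PP$.

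The density of $\tilde X$ and the likelihood ratio \eqref{eq:lan} at $\td+\rho$ converge jointly to the densities of two Gaussian shifts at distance
\[
\varepsilon=a'\|\tilde u+\tilde w-S\|/\sqrt L .
\]
They are uniformly integrable, because their limits have mean one. This gives (a).

For $p=\infty$, (b) follows from \eqref{eq:cost} and $a'\kappa<r$. For $p<\infty$, let $c_i$ be the value of $|\rho|^{-p}\|\tilde X-Y\|_{p,L}^p$ on window $i$. By \eqref{eq:cost},
\[
\E c_1\le\kappa^p+o(1),\qquad \E(c_1-T^{1/4})_+\to0 .
\]
Conditional means of functions of $c_i$, given the earlier windows, depend only on the starting point of window $i$. The average of $c_i\wedge T^{1/4}$ differs from the average of its conditional means by a term of variance $O(T^{-1/2})$. Under $\PP$ the latter average is at most $\kappa^p+o_\PP(1)$ by \eqref{eq:mix}, while the average of the conditional means of $(c_i-T^{1/4})_+$ tends to zero in $L^1$. Contiguity transfers both conclusions, in probability, to the law of $Y$. Lenglart's inequality then shows that the average of $(c_i-T^{1/4})_+$ tends to zero in probability. Hence $\|\tilde X-Y\|_{p,T}\le|\rho|(\kappa+o_P(1))$, and (b) holds.

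Finally, as $\tilde u\to u$ and $\tilde w\to w$, we have $\varepsilon\to0$ and $\limsup\varsigma\le z_\alpha a'/a<z_\alpha$. Lemma~\ref{lem:two} therefore applies to every $a'<a$.
\end{proof}

\subsection{Filtered data}

A functional that violates \eqref{eq:key} may depend very sensitively on the end points of its window, since $\nabla\psi$ does not record this. The next proof removes that dependence by conditioning on a well-chosen smaller window.

\begin{proposition}\label{prop:filter}
If \eqref{eq:key} fails for a given $a>0$ and arbitrarily large $L$, then $\ell_p(r)\le a$.
\end{proposition}

\begin{proof}
Let $L>3$, and let $\psi$ as in \eqref{eq:cyl} violate \eqref{eq:key}.

\emph{Step 1: controlling the end points.} The reversed stationary process is a diffusion with diffusion constant $\gamma$ and smooth drift $-f+\gamma\nabla\log\pi_{\td}$; this holds because $\E|f(X_0,\td)|^2<\infty$ \cite{Follmer}. For $0<s<t<L$, the Markov property gives
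\[
\psi_{s,t}:=\E[\psi\mid X_{[s,t]}]=\Psi(s,t,X_s,X_t,y_{s,t}),\qquad
y_{s,t}=\Big(\int_s^t\varphi_kX\,\dd u\Big)_{k\le m}.
\]
Here $\Psi(s,t,x,x',y)$ is the average of $F$ over independent continuations, backwards from $x$ and forwards from $x'$.

The function $\Psi$ and all its $y$-derivatives are bounded and continuous. In $(t,x')$ it solves a backward Kolmogorov equation, in which $\nabla_y\Psi$ can be treated as a source term. The same holds in $(s,x)$ with the reversed generator. Apply interior parabolic estimates to $\Psi$ and its $y$-derivatives. They show that $\Psi$ is smooth in $(t,x',y)$ and in $(s,x,y)$ with locally bounded derivatives, and hence jointly $C^1$.

Now $\psi_{s,t}$ is a martingale as $t$ increases and as $s$ decreases. It\^o's formula and isometry give
\[
\gamma\int_s^L\|\nabla_{x'}\Psi\|^2\,\dd t\le\|\psi\|^2,\qquad
\gamma\int_0^t\|\nabla_x\Psi\|^2\,\dd s\le\|\psi\|^2 .
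\]
By averaging, we can choose $s\in(0,1)$, $t'\in(1,2)$ and $t\in(L-1,L)$ such that the four end-point gradients of $\psi_{s,t}$ and $\psi_{s,t'}$ have $L^2$ norms summing to at most $4\gamma^{-1/2}\|\psi\|$. Put
\[
\psi^\circ=\psi_{s,t}-\psi_{s,t'} .
\]
Then $\|\psi^\circ\|\le\|\psi\|$ and $\E[\psi^\circ\mid\mathcal F_{t'}]=0$. Moreover $\psi^\circ=q^\circ(\bar U_L)$, where $q^\circ$ is bounded and $C^1$, and
\[
\bar U_L=(X_s,X_{t'},X_t,y_{s,t},y_{s,t'})
\]
is the output at time $L$ of a filter $\nu$ supported in $[0,L]$.

\emph{Step 2: variance and sensitivity.} Differentiation in $y$ commutes with the conditional expectation. At each time $u$, the $y$-variables therefore contribute to the derivative of $\psi^\circ$ either zero, or an orthogonal projection of $\nabla\psi(u)$ onto the functionals of $X_{[s,t]}$, or a difference of two such conditional expectations. The last case occurs only for $u\in[s,t']$. Conditional expectations contract $L^{p'}$, so stationarity gives
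\begin{equation}\label{eq:D1}
\|D_0\|_{L^{p'}}\le\int_0^L\|\nabla\psi(u)\|_{L^{p'}}\dd u+\int_s^{t'}\|\nabla\psi(u)\|_{L^{p'}}\dd u+4\gamma^{-1/2}\|\psi\| .
\end{equation}
To make the middle term small we use the freedom in Step 1. For large $L$, its averaging argument works equally for $s\in(i,i+1)$ and $t'\in(i+1,i+2)$ with any integer $0\le i\le\sqrt L$. Choose $i$ such that $[i,i+2]$ carries at most a fraction $2L^{-1/2}$ of the first integral in \eqref{eq:D1}. Then
\begin{equation}\label{eq:D2}
\|D_0\|_{L^{p'}}\le(1+2L^{-1/2})\,L\tn{\nabla\psi}_{p'}+4\gamma^{-1/2}\|\psi\| .
\end{equation}

Next we use a martingale approximation in the manner of Gordin \cite{Gordin}. Let $\chi$ be any bounded centred functional of $X_{[0,L]}$. By \eqref{eq:mix}, $\|\E[\chi\mid\mathcal F_{-k}]\|\le C\|\chi\|_\infty e^{-ck}$. Martingale representation therefore gives $\chi=\gamma^{1/2}\int_{-\infty}^LH_u\cdot\dd W_u$, with
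\begin{equation}\label{eq:H}
\gamma^{1/2}\int_{-\infty}^L\|H_u\|\,\dd u\le\sqrt L\,\|\chi\|+\sum_{k\ge0}\big\|\E[\chi\mid\mathcal F_{-k}]\big\| .
\end{equation}
Let $h_0$ be the integral over $u$ of $H_u$ shifted back to time $0$. By the stochastic Fubini theorem, the integral of the shifts of $\chi$ over $[0,T]$ equals $\gamma^{1/2}\int_0^Th_u\cdot\dd W_u$ up to a remainder bounded in $L^2$. By \eqref{eq:H}, the linear map $\chi\mapsto h_0\in L^2$ is continuous under bounded convergence.

For $\chi=\psi^\circ$, the integrand $H$ is supported in $[t',t]$. Since $\|S-S_{t',t}\|^2\le(\sqrt L+3)G/\gamma$, we obtain
\begin{equation}\label{eq:hN}
\gamma^{1/2}\|h_0\|\le\sqrt L\,\|\psi\|,\qquad
\E[h_0\cdot g(X_0)]=\E[\psi S_{t',t}]\ge\E[\psi S]-CL^{1/4}\|\psi\| .
\end{equation}

\emph{Step 3: conclusion.} Let $\mathcal B$ be the right-hand side of \eqref{eq:key} for our $\psi$. Then $\E[\psi S]>\mathcal B/a$ and $\|\psi\|\le\mathcal B/(z_\alpha\sqrt L)$. By \eqref{eq:D2} and \eqref{eq:hN}, for large $L$ we have $\E[h_0\cdot g(X_0)]>0$ and
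\begin{equation}\label{eq:ratio}
\frac{z_\alpha\gamma^{1/2}\|h_0\|+r\|D_0\|_{L^{p'}}}{\E[h_0\cdot g(X_0)]}\le a\big(1+O(L^{-1/4})\big).
\end{equation}
Cut off, mollify and recentre $q^\circ$. This gives uniformly bounded functions $q\in C_b^\infty$ with $\E q(\bar U_0)=0$ that converge to $q^\circ$, together with their gradients, in $L^2$ of the law of $\bar U_0$. Their $h_0$ and $D_0$ converge in $L^2$. The choice
\[
n\equiv N=\E[h_0\cdot g(X_0)],\qquad j=q+\td N
\]
thus gives regular filters for which $z_\alpha\sqrt v+rb_p$ tends to the left side of \eqref{eq:ratio}. Let $L\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take a regular filter and $a>z_\alpha\sqrt v+rb_p$. Along any sequence $\theta_T$ with $|\theta_T-\td|\le K/\sqrt T$, contiguity gives $\varepsilon_T\to0$ in $\PP_{\theta_T}$-probability. By Proposition~\ref{prop:upper}, both error probabilities of $\mu_T(Y)$ then have upper limit less than $\alpha$, uniformly over admissible $Y$. Hence $\limsup_T\ell_{p,T}(r,K)\le\ell_p(r)$.

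If $a<\ell_p(r)$, Proposition~\ref{prop:filter} shows that \eqref{eq:key} holds for all large $L$. Proposition~\ref{prop:lower} then gives $\liminf_T\ell_{p,T}(r,K)\ge a$.
\end{proof}

\begin{remark}
The filters in Proposition~\ref{prop:filter} are designed and centred at the reference value $\td$, as is usual in a local asymptotic statement. Filters built from a potential need no centring, because \eqref{eq:ito} holds for every $\theta$. The explicit filters below are of this kind.
\end{remark}

\section{Explicit filters}\label{sec:explicit}

In this section $p=2$. Let $Dg$ be the Jacobian of $g$ and $B=(Dg-Dg^{\rm T})/2$.

\subsection{Linear equations}

As in \cite{Reich}, let $f(x,\theta)=\theta Ax$, where $A$ is normal with spectrum in the open left half plane, and let $\td>0$. Write $A=-R+B$, so that $R$ is symmetric positive definite and commutes with $B$. For $k>0$ define
\[
\Lambda=\big((\td R)^2+k^2I\big)^{1/2},\qquad P=-R\Lambda^{-1}(\Lambda+\td R)^{-1},
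\]
and consider the filter \eqref{eq:pot} with
\begin{equation}\label{eq:linfilter}
\dot Z=Y-(\Lambda-\td B)Z,\qquad
\Phi(y,z)=\tfrac12y\cdot Py+y\cdot\big(\td RP+B(\Lambda+\td R)^{-1}\big)z .
\end{equation}
Sums below run over the eigenvalues $-\lambda+\ii\omega$ of $A$, with multiplicity. With $l=\td\lambda$ and $l_k=\sqrt{l^2+k^2}$, put
\[
\kappa(k)^2=\gamma\sum\frac{\omega^2l_k^2+\lambda^2l(l+2l_k)}{4l_k^3(l+l_k)^2},\qquad
\tau(k)^2=k^4\sum\frac{\omega^2l_k^2+\lambda^2(l^2+3ll_k+l_k^2)}{2l\,l_k^3(l+l_k)^3}.
\]

\begin{theorem}\label{thm:linear}
For every $r>0$ there is a unique $k>0$ with $\tau(k)/\kappa(k)=z_\alpha/r$. For this $k$,
\[
\ell_2(r)=\frac r{\kappa(k)}=\frac{z_\alpha}{\tau(k)},
\]
and the infimum \eqref{eq:ell} is attained by \eqref{eq:linfilter}.
\end{theorem}

\begin{proof}
Define
\[
I_{ij}=\sum\frac1{2\pi}\int_\R\frac{(\omega x-\lambda l)^2}{(l^2+x^2)^i(l_k^2+x^2)^j}\,\dd x .
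\]
Then $I_{21}=I_{12}+k^2I_{22}$, and evaluating the integrals gives $\kappa^2=\gamma I_{12}$ and $\tau^2=2k^4I_{22}$. From the integrands, $\tau$ increases strictly from $0$ and $\kappa$ decreases to $0$. This gives existence and uniqueness of $k$. Put $a=r/\kappa=z_\alpha/\tau$.

\emph{Upper bound.} Diagonalise all matrices unitarily, and in each component write the frequency as $x+\td\omega$. The transfer function from the noise to $X$ is $\gamma^{1/2}/(l+\ii x)$. The one from $X$ to $h$ is
\[
\hat h(x)=\hat P+\frac{l\hat P+\ii\omega/(l+l_k)}{l_k+\ii x},\qquad \hat P=-\frac\lambda{l_k(l+l_k)} .
\]
Direct multiplication gives
\[
H(x):={\rm Re}\big[\hat h(x)(l-\ii x)\big]=\frac{\omega x-\lambda l}{l_k^2+x^2}.
\]
On smooth compactly supported paths, the quadratic part of $\int q\,\dd t$ equals $\int h\cdot(\dot Y-\td AY)\,\dd t$. This form has Fourier multiplier $H$. Hence $D$ is obtained from $X$ by the multiplier $2H$, and $\|D_0\|^2=4\gamma I_{12}$.

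If $\phi_1,\phi_2$ are rational, vanish at infinity and have all poles in the upper half plane, then $\int\phi_1\phi_2\,\dd x=0$. Consequently $\int{\rm Re}(\bar\phi_1\phi_2)\,\dd x=2\int{\rm Re}\,\phi_1\,{\rm Re}\,\phi_2\,\dd x$. Apply this to $\hat h/(l+\ii x)$ and $(-\lambda+\ii\omega)/(l+\ii x)$, whose real parts are $H/(l^2+x^2)$ and $(\omega x-\lambda l)/(l^2+x^2)$. We obtain $\|h_0\|^2=2\gamma I_{22}$ and $N=2\gamma I_{21}>0$. Therefore
\[
z_\alpha\sqrt v+rb_2=a\,\frac{\tau\sqrt{I_{22}/2}+\kappa\sqrt{I_{12}/\gamma}}{I_{21}}
=a\,\frac{k^2I_{22}+I_{12}}{I_{21}}=a .
\]

\emph{Lower bound.} Let $a'<a$ and $\rho=\pm a'/\sqrt T$. Let $(Y,Z)$ be the stationary solution of
\[
\dd Y=\big(\td AY+\rho k^2h(Y,Z)\big)\dd t+\gamma^{1/2}\dd W,\qquad \dot Z=Y-(\Lambda-\td B)Z,
\]
which is stable for large $T$. Its initial law converges in total variation to the nondegenerate Gaussian law for $\rho=0$. Girsanov's theorem gives (c) of Lemma~\ref{lem:two} with $\varsigma=a'k^2\gamma^{-1/2}\|h_0\|=a'\tau<z_\alpha$.

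The square roots of the spectral densities of $Y$ and of $\tilde X\sim\PP_{\td+\rho}$ are
\[
\frac{\gamma^{1/2}}{|l+\ii x-\rho k^2\hat h|}\qquad\text{and}\qquad\frac{\gamma^{1/2}}{|l+\ii x-\rho(-\lambda+\ii\omega)|}.
\]
Realise both processes by applying these multipliers to one white noise. Since $\omega x-\lambda l-k^2H=(l^2+x^2)H$, the Gaussian process $(\tilde X-Y)/\rho$ has spectral densities
\[
\gamma\,\frac{(H(x)+O(\rho))^2}{l^2+x^2},
\]
uniformly in $x$. These are bounded in $L^2(\dd x)$. So $\rho^{-2}\|\tilde X-Y\|_{2,T}^2$ has variance $O(1/T)$, and its mean tends to $\gamma I_{12}=\kappa^2$. As $a'\kappa<r$, (b) holds. Lemma~\ref{lem:two} with $\varepsilon=0$ and Theorem~\ref{thm:main} give $\ell_2(r)\ge a'$.
\end{proof}

The quantities $v$ and $b_2$ depend continuously on the coefficients of \eqref{eq:linfilter}. Tuning the filter at a fixed value close to $\td$ thus keeps it regular and nearly optimal.

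\subsection{Small perturbations}

For a general drift, take $\dot Z=(Y-Z)/\delta$ and the line integral of $g$ along the chord from $z$ to $y$:
\begin{equation}\label{eq:chord}
\Phi(y,z)=\int_0^1g\big(z+s(y-z)\big)\cdot(y-z)\,\dd s .
\end{equation}
Let $\beta=\E|B(X_0)|^2$, with the Frobenius norm.

\begin{theorem}\label{thm:small}
Let $\beta>0$ and $\delta_r=\big(4Gr^2/(z_\alpha^2\gamma^2\beta)\big)^{1/3}$. As $r\to0$,
\begin{equation}\label{eq:small}
\ell_2(r)=z_\alpha\sqrt{\frac\gamma G}\,\Big(1+\frac{3\gamma\beta}{4G}\,\delta_r+o(\delta_r)\Big).
\end{equation}
The potential \eqref{eq:chord} with $\delta=\delta_r$ attains this expansion.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Order symbols for random variables refer to all moments. In the stationary regime,
\[
X_t-Z_t=\gamma^{1/2}\int_{-\infty}^te^{-(t-s)/\delta}\,\dd W_s+O(\delta).
\]
Differentiating \eqref{eq:chord} gives
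\[
h=g(y)-2\int_0^1sB\big(z+s(y-z)\big)(y-z)\,\dd s,\qquad \nabla_z\Phi\cdot(y-z)=-g(z)\cdot(y-z).
\]
So $q$ equals $g(Z)\cdot\dot Z$ plus a function of $(Y,Z)$ that does not depend on $\delta$. The latter contributes $O(1)$ to $D_0$. For the former, an integration by parts in \eqref{eq:vb} yields
\[
D_0=-\frac2\delta\int_0^\infty e^{-s/\delta}B(Z_s)\dot Z_s\,\dd s+O(1)
=-\frac{\gamma^{1/2}}\delta B(X_0)\int_\R e^{-|s|/\delta}\,\dd W_s+O(1).
\]
Also $h_0-g(X_0)=-B(X_0)(X_0-Z_0)+O(\delta)$. In both formulas we may replace $B(X_0)$ by $B(X_{-\sqrt\delta})$ and restrict the Wiener integrals to $s>-\sqrt\delta$, at relative cost $o(1)$. The factors are then independent, whence
\[
\|h_0-g(X_0)\|^2\sim\gamma\beta\delta/2,\qquad\|D_0\|^2\sim\gamma\beta/\delta,\qquad N\to G .
\]
Projecting $h_0$ onto $g(X_0)$ shows that $v\le\gamma/G+\gamma\|h_0-g(X_0)\|^2/N^2$. Thus
\[
z_\alpha\sqrt v+rb_2\le\sqrt{\frac\gamma G}\Big[z_\alpha+(1+o(1))\Big(\frac{z_\alpha\gamma\beta\delta}{4G}+r\sqrt{\frac\beta{G\delta}}\Big)\Big].
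\]
At $\delta=\delta_r$ this is the right-hand side of \eqref{eq:small}.

\emph{Lower bound.} We verify \eqref{eq:key} on a short window. Put
\[
\xi_0=\frac{X_L-X_0}{\sqrt{\gamma L}},\qquad \xi_k=\sqrt{\frac2{\gamma L}}\int_0^L\cos\frac{\pi kt}L\,\dd X_t\quad(k\ge1).
\]
These are linear in the coordinates \eqref{eq:cyl}. Let $\bar\xi_k$ be the same expressions with $\gamma^{1/2}W$ in place of $X$. They are independent standard normal vectors, independent of $X_0$. For compactly supported smooth $\R^d$-valued functions $c_k=c_k(X_0,\xi_0,\dots,\xi_m)$, $1\le k\le m$, define
\[
V=\gamma^{1/2}L^2\sum_k\frac{c_k\varphi_k}{\pi k},\qquad
w=L\sum_k\Big[c_k\cdot\Big(\bar\xi_k-\frac L{\pi k}\int_0^L\varphi_k\,Df^{\rm T}\dd W\Big)-{\rm div}_{\xi_k}c_k\Big].
\]
For smooth deterministic $e$ vanishing at $0$ and $L$, differentiating Girsanov's formula for $X+\varepsilon e$ gives
\[
\E\int_0^Le\cdot\nabla\chi\,\dd t=\gamma^{-1/2}\,\E\Big[\chi\int_0^L(\dot e-Df\,e)\cdot\dd W\Big],\qquad\chi\in\mathcal C_L .
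\]
Apply this with $\chi$ a component of $\psi c_k$, and $e$ equal to $\gamma^{1/2}L\varphi_k/(\pi k)$ times the matching unit vector. This $e$ shifts only that component of $\xi_k$, at unit rate. Summing gives $\E[w\psi]=\E\int_0^LV\cdot\nabla\psi\,\dd t$. By the Cauchy--Schwarz inequality, Proposition~\ref{prop:lower} and Theorem~\ref{thm:main},
\begin{equation}\label{eq:min}
\ell_2(r)\ge\min\Big(\frac{z_\alpha\sqrt L}{\|S-w\|},\ \frac r{\tn V_2}\Big).
\end{equation}

Let $L\to0$ with $c=(c_k)$ fixed, and evaluate $c$ at $(X_0,\bar\xi)$ from now on. Then $w/L={\rm Div}\,c+o(1)$ in $L^2$, where ${\rm Div}\,c=\sum_k(\bar\xi_k\cdot c_k-{\rm div}_{\xi_k}c_k)$ is the Gaussian divergence. With $\bar W_s=(W_{Ls}-W_0)/\sqrt L$,
\[
S=\gamma^{-1}g(X_0)\cdot\big(X_L-X_0-Lf(X_0,\td)\big)+LQ+O(L^{3/2}),\qquad
Q=\int_0^1\big(Dg(X_0)\bar W_s\big)\cdot\dd\bar W_s .
\]
The first term is orthogonal to $w$, because $\E[w\mid X_0,X_L]=0$. Hence
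\begin{equation}\label{eq:exp}
\begin{aligned}
\|S-w\|^2/L&=G/\gamma-L\big(2\E[Q\,{\rm Div}\,c]-\|{\rm Div}\,c\|^2+o(1)\big),\\
\tn V_2^2&=\gamma L^3\Big(\sum_k\|c_k\|^2/(\pi k)^2+o(1)\Big).
\end{aligned}
\end{equation}

Put $\zeta_k=\sqrt2\int_0^1\sin(\pi ks)\,\dd\bar W_s$. Shifting $\bar W$ gives $\nabla_{\bar\xi_k}Q=-2B(X_0)\zeta_k/(\pi k)$. The divergence is adjoint to the gradient and satisfies $\|{\rm Div}\,c\|^2\le\|c\|^2+\|\nabla_{\bar\xi}c\|^2$ \cite[Proposition 1.3.1]{Nualart}. The coefficients in \eqref{eq:exp} are continuous in this Sobolev norm, and our fields are dense. Up to an arbitrarily small error in these coefficients, we may therefore take
\[
c_k=-\lambda_kB(X_0)\zeta_k,\qquad\lambda_k=\frac1{\pi k}\,\frac{y_k^2}{1+y_k^2},\qquad y_k=\frac{\pi k}J,\qquad k\ge1 .
\]
Then $\E[Q\,{\rm Div}\,c]=2\beta\sum_k\lambda_k/(\pi k)$ and $\|{\rm Div}\,c\|^2\le2\beta\sum_k\lambda_k^2$. As $J\to\infty$, Riemann sums give
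\begin{align*}
2\E[Q\,{\rm Div}\,c]-\|{\rm Div}\,c\|^2&\ge\frac{2\beta}{J^2}\sum_k\frac{2+y_k^2}{(1+y_k^2)^2}\sim\frac{3\beta}{2J},\\
\sum_k\frac{\|c_k\|^2}{(\pi k)^2}&=\frac\beta{J^4}\sum_k\frac1{(1+y_k^2)^2}\sim\frac\beta{4J^3}.
\end{align*}
Given a small $\varepsilon>0$, fix $J$ large, then a sufficiently good approximation of $c$, and set $L=J\delta$. For all small $\delta$,
\[
\|S-w\|^2/L\le G/\gamma-(\tfrac32-\varepsilon)\beta\delta,\qquad \tn V_2^2\le(\tfrac14+\varepsilon)\gamma\beta\delta^3 .
\]
Take $\delta=(1-2\varepsilon)\delta_r$. The second entry of \eqref{eq:min} is then at least $z_\alpha\sqrt{\gamma/G}$ times a fixed factor greater than one. The first is at least
\[
z_\alpha\sqrt{\gamma/G}\,\big(1+(\tfrac34-O(\varepsilon))\gamma\beta\delta_r/G\big).
\]
Letting $r\to0$ and then $\varepsilon\to0$ completes the proof.
\end{proof}

\begin{remark}
If $\beta=0$, then $g$ is a gradient and \eqref{eq:chord} gives $h=g(y)$. The efficient variance $\gamma/G$ is then reached with finite sensitivity, so that $\ell_2(r)\le z_\alpha\sqrt{\gamma/G}+O(r)$.
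\end{remark}

\section{Example}\label{sec:example}

The numerical experiment in \cite{Reich} uses $\gamma=\td=1$ and
\[
A=-\frac12\begin{pmatrix}1&-1\\1&1\end{pmatrix},
\]
so that $\lambda=|\omega|=1/2$. With $\varrho=2l_k>1$, the formulas of Theorem~\ref{thm:linear} reduce to $\kappa^2=\varrho^{-3}$ and $\tau^2=(\varrho-1)^2(2\varrho+1)/(2\varrho^3)$. The minimax half-width is therefore
\[
\ell_2(r)=r\varrho^{3/2},\qquad\text{where}\quad(\varrho-1)^2(2\varrho+1)=\frac{2z_\alpha^2}{r^2}.
\]
The optimal data filter is $\dot Z=Y-\frac\varrho2Z+BZ$, an exponential filter in the frame that rotates with the dynamics.

As $r\to\infty$ we have $\ell_2(r)\sim r$. As $r\to0$, the identity $\ell_2(r)^2=z_\alpha^2+r^2(3\varrho^2-1)/2$ gives
\[
\ell_2(r)=z_\alpha+\tfrac34z_\alpha^{1/3}r^{2/3}+o(r^{2/3}).
\]
This agrees with Theorem~\ref{thm:small}, since here $G=1$ and $\beta=1/2$.

\section{Conclusions}\label{sec:concl}

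We have shown that data filtering in the EnKBF reaches the local asymptotic minimax bound when only the size of the perturbation is known. In particular, no subsampling scheme and no data-driven rough path correction gives an asymptotically shorter interval in this setting. The result is a worst-case one, so a specific multiscale model may allow a smaller error. It assumes a scalar parameter and additive noise of known strength, and the choice of filter depends on $r$ and on the reference value $\td$. For the uniform norm the bound is given by the variational formula \eqref{eq:ell}, which we have not evaluated in closed form. Vector parameters, multiplicative noise and explicit optimal filters for the uniform norm remain to be studied.

\end{document}
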